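# Any Parisi Order Parameter in a Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage problem of a single neuron is inverted: the order parameter is prescribed and the error measure is sought. We prove that every finite scheme of replica symmetry breaking, with arbitrary overlaps in $(0,1)$ and arbitrary weights, is the exact and unique equilibrium solution for some bounded monotone error measure, at every sufficiently large load. The overlap distribution of the Gibbs measure itself can be brought arbitrarily close to any law on $[0,1]$. In the high temperature limit, by contrast, the possible order parameters form a nowhere dense set.

PACS: 05.20.-y, 75.10.Nr

The statistical mechanics of neural networks usually starts from a cost function and asks for the phase it produces. For a single neuron storing random patterns this program goes back to Gardner and Derrida [1]. Györgyi and Reimann [2] wrote the free energy, for an arbitrary error measure, as a variational problem for Parisi's order parameter function. For the error-counting measure they found four phases at high temperature. In their functional the error measure enters only as the boundary value of a partial differential equation, which invites the opposite question. Which order parameters can a neuron have, if its error is required to decrease with the stability of a pattern? In this Letter we show that there is essentially no restriction.

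The neuron has couplings $\mathbf J\in\mathbb R^N$ with $|\mathbf J|=\sqrt N$. It receives $M=\lfloor\alpha N\rfloor$ independent standard Gaussian inputs $\mathbf S^\mu$ with independent random target signs $\xi^\mu$. The local stabilities are $\Delta^\mu=\xi^\mu\,\mathbf J\cdot\mathbf S^\mu/\sqrt N$, and the Hamiltonian is $\sum_\mu V(\Delta^\mu)$. As in [2], the potential $V$ should vanish above a margin $\kappa$ and decrease below it. We call $V$ *admissible* if the decrease is strict and $V$ is smooth and bounded, with all derivatives bounded. At inverse temperature $\beta$ put $U=-\beta V$ and

$$Z=\int d\sigma_N(\mathbf J)\,\exp\sum_{\mu=1}^M U(\Delta^\mu),\tag{1}$$

where $\sigma_N$ is the uniform probability measure on the sphere. Gibbs averages are written $\langle\cdot\rangle$. The disorder-averaged law of the overlap $\mathbf J\cdot\mathbf J'/N$ of two Gibbs samples is $\zeta_N$.

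An order parameter is a probability measure $\nu$ on $[0,1]$. We write $x(q)=\nu([0,q])$ and $D(q)=\int_q^1x$, and measure distances by the Wasserstein metric $d_W(\nu,\tilde\nu)=\|x-\tilde x\|_1$. The functional of [2], multiplied by $-\beta$, is $\mathcal P=\alpha\Psi+\mathcal S$, with

$$\mathcal S(\nu)=\frac12\int_0^1\Big[\frac1{D(q)}-\frac1{1-q}\Big]dq,\tag{2a}$$

$$\Psi(\nu)=\sup_v\mathbb E\Big[U\Big(B_1+\int_0^1xv\,dq\Big)-\frac12\int_0^1xv^2\,dq\Big].\tag{2b}$$

Here $B$ is Brownian motion and $v$ runs over progressively measurable controls of finite cost. Theorem 1.1 of [3] states that, for every $\alpha>0$ and every bounded continuous $U$,

$$\lim_{N\to\infty}N^{-1}\mathbb E\ln Z=\inf_\nu\mathcal P(\nu).\tag{3}$$

Prescribed order parameters are easy to obtain in Derrida's generalized random energy model [4], but there the tree of states is put into the Hamiltonian by hand. For models in which the tree arises spontaneously, the results known to us control the number of levels. Talagrand constructed spherical models with many separated overlap scales [5], and Auffinger and Zeng found exact two-step replica symmetry breaking (RSB) at zero temperature [6]. Aronow and Lopatto recently obtained exactly $R$ steps, for every $R$, in Ising mixtures, by successively creating overlaps very close to $1$ [7]. These works do not prescribe the positions and weights of the levels, and statement (III) below shows that spherical mixtures cannot do so. We prove the following, for any fixed $\beta>0$.

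**(I)** *Let $\nu$ have finite support in $(0,1)$. For every sufficiently large $\alpha$ there is an admissible $V$ for which $\nu$ is the unique minimizer of $\mathcal P$. Conversely, a finitely supported minimizer for an admissible $V$ has no atom at $0$ or $1$.*

**(II)** *Let $\nu$ be any probability measure on $[0,1]$ and let $\varepsilon>0$. For every sufficiently large $\alpha$ there is an admissible $V$ with $\limsup_{N\to\infty}d_W(\zeta_N,\nu)\le\varepsilon$.*

**(III)** *In the high temperature limit of [2], the minimizers obtained from all square-integrable potentials and all values of $\gamma=\alpha\beta^2$ form a nowhere dense set of probability measures.*

Only the proof of (II) uses (3). The model in (II) is (1) itself, with no perturbation added to the Hamiltonian.

We first recall the variational scheme for the target

$$\nu=\sum_{k=0}^R\nu_k\delta_{q_k},\qquad 0<q_0<\dots<q_R<1,\qquad \nu_k>0 .$$

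The successive plateau values of $x$ are $0=m_0<m_1<\dots<m_{R+1}=1$, so that $x=m_j$ on $[q_{j-1},q_j)$. Dots and primes denote derivatives in $q$ and $y$, and $g$ is a standard Gaussian variable. Let $U$ have bounded derivatives of all positive orders. Parisi's equation $\dot u+\frac12u''+\frac12xu'^2=0$, with $u(1,\cdot)=U$, is solved on a plateau of height $m$ by

$$u(q,y)=m^{-1}\ln\mathbb E\exp\big[m\,u(\bar q,y+\sqrt{\bar q-q}\,g)\big],\qquad q\le\bar q,\tag{4}$$

read as a plain average when $m=0$. Let $dY=xu'(q,Y)\,dq+dB$ with $Y_0=0$. Denote its law by $\mathbb P$ and its filtration by $\mathcal F_q$. The density of $Y_q$ is the field $P(q,y)$ of [2].

It is standard that $\Psi(\nu)=u(0,0)$, attained at $v_q=u'(q,Y_q)$ [3,8]. Along $Y$, Itô's formula gives

$$du'=u''dB,\qquad du''=-xu''^2dq+u'''dB.\tag{5}$$

Thus $\Gamma(q)=\mathbb E\,u'(q,Y_q)^2$ is nondecreasing, with $\dot\Gamma=\mathbb E\,u''^2$. By Girsanov's theorem the density of $\mathbb P$ with respect to Wiener measure $\mathbb W$ is $\exp\int x\,du$, that is,

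$$\frac{d\mathbb P}{d\mathbb W}\Big|_{\mathcal F_q}=\exp\Big[x(q)u(q,Y_q)-\sum_{q_k\le q}\nu_ku(q_k,Y_{q_k})\Big].\tag{6}$$

Finally put

$$\Lambda(q)=\int_0^qD^{-2},\qquad F=\Lambda-\alpha\Gamma,\qquad G(q)=\int_{q_0}^qF.\tag{7}$$

The stationarity conditions of [2] are that $F$ vanish at the atoms and obey Maxwell's rule between them. Equivalently, $G=\dot G=0$ at every atom.

We need a condition for a global minimum, and we obtain it by adapting the convexity argument of [8] to potentials that are only nearly convex. Let $r(q)$ be the distance from $q$ to the nearest atom. There is $c_\nu>0$, depending only on $\nu$, such that *for bounded $U$, the measure $\nu$ is the unique minimizer of $\mathcal P$ provided that*

$$G(q_k)=0\ \ \forall k,\qquad G\ge\tfrac14r^2,\qquad U''\ge-\epsilon\ \text{ with }\ \epsilon\ge0,\ \ \epsilon\,\alpha\Gamma(1)<c_\nu.\tag{8}$$

To prove this, take $\tilde\nu$ with $\mathcal S(\tilde\nu)<\infty$, and write $\delta x=\tilde x-x$ and $\delta D=\tilde D-D$. In (2b) for $\tilde\nu$ use the control $v$ that is optimal for $\nu$. The endpoint becomes $Y_1+X$, where $X=\int\delta x\,v\,dq$. Since $v$ is a martingale ending at $U'(Y_1)$,

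$$\mathbb E[U'(Y_1)X]=\int\delta x\,\Gamma,\qquad \mathbb EX^2\le\Gamma(1)\|\delta x\|_1^2 .$$

Taylor's formula then yields

$$\Psi(\tilde\nu)-\Psi(\nu)\ge\tfrac12\int\delta x\,\Gamma-\tfrac12\epsilon\,\Gamma(1)\|\delta x\|_1^2 .$$

Since $D,\tilde D\le1$, we have $1/\tilde D-1/D\ge-\delta D/D^2+(\delta D)^2$, and so

$$\mathcal S(\tilde\nu)-\mathcal S(\nu)\ge-\tfrac12\int\delta x\,\Lambda+\tfrac12\|\delta D\|_2^2 .$$

Moreover $-\int\delta x\,F=\int G\,d(\tilde\nu-\nu)$. These exchanges of integrals are legitimate because the integrands have a fixed sign near $q=1$. Altogether,

$$\mathcal P(\tilde\nu)-\mathcal P(\nu)\ge\tfrac18\int r^2d\tilde\nu+\tfrac12\|\delta D\|_2^2-\tfrac12\epsilon\,\alpha\Gamma(1)\|\delta x\|_1^2.\tag{9}$$

Moving each point to its nearest atom changes $\tilde x$ in $L^1$, and $\tilde D$ uniformly, by at most $\int r\,d\tilde\nu$. For measures carried by the atoms, $\|\delta x\|_1$ and $\|\delta D\|_2$ are equivalent norms on a finite-dimensional space. Hence $\|\delta x\|_1\le C(\int r\,d\tilde\nu+\|\delta D\|_2)$. The first two terms on the right of (9) therefore sum to at least $c_\nu\|\delta x\|_1^2$, which proves the criterion.

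Our task is now to shape $\alpha\Gamma$. We shall make it resemble an arbitrary staircase

$$\Sigma_\theta(q)=b_0+\sum_{j:\,\tau_j<q}b_j,\qquad \theta=(b_0,\dots,b_R,\tau_1,\dots,\tau_R),$$

where $b_j>0$ and $q_{j-1}<\tau_j<q_j$. Put $L=\ln\alpha$ and $h=\sqrt{b_0/\alpha}$. For $1\le j\le R$ define

$$a_j=\frac1{m_j}\sqrt{\frac2{\tau_j}},\qquad A_j=a_j\sqrt L,\qquad p_j=\frac{b_j}{\alpha A_j^2},$$

$$\ell_j(q,y)=A_j\big(y-\sqrt{2L\tau_j}\big)+\tfrac12A_j^2\,[D(q)-D(\tau_j)]+m_j^{-1}\ln(\alpha p_j).\tag{10}$$

Set also $a_0=A_0=\ell_0=0$. The $a_j$ are distinct, and each $\ell_j$ solves (4). With a parameter $s\in(0,1)$, we take

$$U=hw+\varphi,\qquad \varphi(y)=\ln\sum_{j=0}^Re^{\ell_j(1,y)},\qquad w(y)=\int_{-\infty}^ye^{-s^2(t-1)^2/2}dt.\tag{11}$$

This function is positive and strictly increasing. It will be cut off at large $y$ later. The function $w$ is bounded, and it satisfies $0<w'\le1$, $|w''|\le s$ and $\mathbb E[1-w'(g)]\le s^2$.

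The idea behind (10) is as follows. At generation $q$ of the ultrametric tree, a fraction of about $1/\alpha$ of the patterns has stability near $\sqrt{2Lq}$. The line $\ell_j=0$ touches this front only at $q=\tau_j$. There a fraction $p_j$ of the patterns is captured by the $j$-th term of $\varphi$, and $\alpha\Gamma$ rises abruptly by $\alpha p_jA_j^2=b_j$. On a single plateau this is the all-or-nothing transition in the estimation of a sparse signal [9]. Here the transitions on all plateaux must be controlled together.

The precise statement is this. Fix $s$ and a compact set $\Theta$ of parameters. Fix $\delta>0$ so small that

$$I=\{q\in[0,1]:|q-\tau_j|\ge\delta\text{ for all }j\}$$

contains the atoms for every $\theta\in\Theta$. *As $\alpha\to\infty$, uniformly in $\theta\in\Theta$ and $q\in I$,*

$$|\alpha\Gamma(q)-\Sigma_\theta(q)|\le2b_0s^2+o(1),\qquad \alpha\dot\Gamma(q)\le b_0s^2+o(1).\tag{12}$$

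In the proof, the positive constants $c$ and $C$ may change from line to line, but do not depend on $\alpha$, $\theta$ or $q$.

We begin with the geometry. One has $\ell_j(q,\sqrt Lz)=L\lambda_j(q,z)+O(\ln L)$, where $\lambda_0=0$ and

$$\lambda_j(q,z)=a_j\big(z-\sqrt{2\tau_j}\big)+\tfrac12a_j^2\,[D(q)-D(\tau_j)].$$

Because $D$ is concave, $q\mapsto\lambda_j(q,\sqrt{2q})$ is strictly concave for $j\ge1$. At $\tau_j$ it vanishes, and so does its derivative $a_j/\sqrt{2\tau_j}-a_j^2m_j/2$. Consequently

$$\lambda_j(q,\sqrt{2q})\le0\ \text{ on }[0,1],\qquad \lambda_j(q,\sqrt{2q})\le-c\ \text{ on }I.\tag{13}$$

For $j\ge1$ consider the path $z_j(q)=a_j\int_0^q\max(x,m_j)$. For $q\le\tau_j$ it equals $q\sqrt{2/\tau_j}\le\sqrt{2q}$, with equality at $\tau_j$. For $q>\tau_j$,

$$\frac d{dq}(\lambda_j-\lambda_i)(q,z_j(q))=\tfrac12x(q)(a_j-a_i)^2>0,\qquad i\ne j,$$

and by (13) the difference is nonnegative at $\tau_j$. Thus at $(q,z_j(q))$, for $q\in I$, the largest of $\lambda_0,\dots,\lambda_R$ is $\lambda_0$ if $q<\tau_j$ and $\lambda_j$ if $q>\tau_j$. It leads by a margin $c$. For a small fixed $\rho>0$ and large $L$, the same ordering holds for the $\ell_i(q,Y_q)$, with margin $cL$, on the event

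$$\mathcal T_j=\Big\{\sup_q|Y_q-\sqrt L\,z_j(q)|\le\rho\sqrt L\Big\}.$$

The solution $u$ is trapped by the $\ell_i$:

$$\max_i\ell_i\le u\le h\|w\|_\infty+m_1^{-1}\ln\sum_ie^{m_1\ell_i}.\tag{14}$$

The lower bound holds for all $q$, by monotonicity of (4). The upper bound holds for $q\ge q_0$. Indeed, it is true at $q=1$ because $m_1\le1$. It propagates through each step (4) with $m\ge m_1$ by Minkowski's inequality in $L^{m/m_1}$.

Next attach to the path a random label $\iota\in\{0,\dots,R\}$, with

$$\mathbb P(\iota=j\mid\mathcal F_1)=e^{\ell_j(1,Y_1)-\varphi(Y_1)} .$$

Let $\mathbb P_j$ be the path measure restricted to $\{\iota=j\}$, not normalized. By (6),

$$\frac{d\mathbb P_j}{d\mathbb W}=\exp\Big[hw(Y_1)+\ell_j(1,Y_1)-\sum_k\nu_ku(q_k,Y_{q_k})\Big].\tag{15}$$

In particular $\mathbb P_0\le e^{h\|w\|_\infty}\mathbb W$.

For $j\ge1$ let $\mathbb Q_j$ be the law of $B+\sqrt L\,z_j$, so that $\mathbb Q_j(\mathcal T_j^c)\le4e^{-\rho^2L/2}$. Its density satisfies the exact identity

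$$p_j\frac{d\mathbb Q_j}{d\mathbb W}=\exp\Big[\ell_j(1,Y_1)-\sum_{k\ge j}\nu_k\ell_j(q_k,Y_{q_k})\Big].\tag{16}$$

To check it, sum by parts to write the exponent as $m_j\ell_j(\tau_j,Y_{\tau_j})+\int_{\tau_j}^1x\,d\ell_j$. Since $m_j^2A_j^2\tau_j=2L$, the first term equals

$$\ln p_j+m_jA_jY_{\tau_j}-\tfrac12m_j^2A_j^2\tau_j .$$

In the second term $d\ell_j=A_jdY-\frac12A_j^2x\,dq$. The sum is $\ln p_j$ plus the Cameron–Martin exponent of the drift $A_j\max(x,m_j)$, as claimed.

Dividing (15) by (16) gives

$$\frac{d\mathbb P_j}{d\mathbb Q_j}=p_j\exp\Big[hw(Y_1)-\sum_{k<j}\nu_ku(q_k,Y_{q_k})-\sum_{k\ge j}\nu_k(u-\ell_j)(q_k,Y_{q_k})\Big].$$

By (14), every term in the two sums is nonnegative, and is $O(e^{-cL})$ on $\mathcal T_j$. Hence, for large $\alpha$,

$$\mathbb P_j\le2p_j\mathbb Q_j,\qquad \mathbb P(\iota=j)=p_j(1+o(1)),\qquad p_j\le e^{-L}.\tag{17}$$

We now show that the label $j$ is known after $\tau_j$ and hidden before it. Fix $q\in I$. Let $\iota_q=\iota$ if $\iota\ge1$ and $\tau_\iota<q$, and let $\iota_q=0$ otherwise. Let $\hat\iota$ be an index maximizing $\ell_i(q,Y_q)$.

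By (13), $\hat\iota\ne0$ requires $Y_q>\sqrt L(\sqrt{2q}+c)$, an event of Wiener measure at most $e^{-(1+c)L}$. On $\{\iota=j\}\cap\mathcal T_j$ we have $\hat\iota=\iota_q$. With (17) this gives

$$\mathbb P(\hat\iota\ne\iota_q)\le Ce^{-(1+c)L}.\tag{18}$$

If $\tau_j>q$, put $\pi_j=\mathbb P(\iota=j\mid\mathcal F_q)$, which is the density of $\mathbb P_j$ with respect to $\mathbb P$ on $\mathcal F_q$. On $\mathcal T_j$ the density (6) is at least $1/2$, because $u\ge0$ and $u(q_k,Y_{q_k})=O(e^{-cL})$ for $k<j$. So on $\mathcal T_j$,

$$\pi_j\le4p_j\,e^{m_jA_jY_q-m_j^2A_j^2q/2}\le4\exp\Big[L\Big(-1+\frac q{\tau_j}+\rho\sqrt{2/\tau_j}\Big)\Big]\le Ce^{-cL},$$

provided $\rho$ was chosen small compared with $\delta$. It follows that

$$\mathbb E\,\pi_j^2=\int\pi_j\,d\mathbb P_j\le2p_j\int\pi_j\,d\mathbb Q_j\le Ce^{-(1+c)L}.\tag{19}$$

These estimates imply (12). Observe that

$$U'(Y_1)=hw'(Y_1)+\mathbb E[A_\iota|\mathcal F_1],\qquad U''(Y_1)=hw''(Y_1)+\mathrm{Var}(A_\iota|\mathcal F_1).$$

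By (5),

$$u'(q,Y_q)=h\,\mathbb E[w'(Y_1)|\mathcal F_q]+\mathbb E[A_\iota|\mathcal F_q].$$

By (18) and (19), the last term differs from $A_{\iota_q}$ by $o(\alpha^{-1/2})$ in $L^2$. By (17), its contribution to $\alpha\Gamma$ is therefore $\sum_{\tau_j<q}b_j+o(1)$. The cross term is at most $2\alpha h\,\mathbb EA_\iota=O(h)$. Also $\mathbb E[1-w'(Y_1)]\le s^2+o(1)$, because $\mathbb P_0\le e^{h\|w\|_\infty}\mathbb W$. So the first term contributes between $b_0(1-2s^2)-o(1)$ and $b_0$. This proves the first half of (12).

For the second half, (5) gives

$$u''(q,Y_q)=\mathbb E\Big[U''(Y_1)+\int_q^1xu''^2\,\Big|\,\mathcal F_q\Big],\qquad \mathbb E\Big[\int_q^1u''^2\,\Big|\,\mathcal F_q\Big]=\mathrm{Var}(U'(Y_1)|\mathcal F_q).$$

Using $x\le1$ and the law of total variance, we find

$$|u''(q,Y_q)|\le hs+2h^2+2\,\mathrm{Var}(A_\iota|\mathcal F_q).$$

Comparison of $A_\iota$ with the $\mathcal F_q$-measurable variable $A_{\hat\iota}$ shows that

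$$\mathrm{Var}(A_\iota|\mathcal F_q)\le CL\Big[\mathbb P(\hat\iota\ne\iota_q\mid\mathcal F_q)+\sum_{\tau_j>q}\pi_j\Big].$$

By (18) and (19) its $L^2$ norm is $o(\alpha^{-1/2})$. Hence $(\alpha\dot\Gamma)^{1/2}\le s\sqrt{b_0}+o(1)$, and (12) is proved.

To make the potential admissible, fix a smooth concave $\chi$ with $\chi(y)=y$ for $y\le1$, $\chi'>0$ for $y<2$, and $\chi'=0$ for $y\ge2$. Define

$$U_K(y)=U(K\chi(y/K)),\qquad V=\beta^{-1}[U_K(2K)-U_K].\tag{20}$$

Then $V$ is admissible with $\kappa=2K$. The additive constant does not affect minimizers or Gibbs measures, and

$$U_K''\ge-hs-C\sqrt L/K.\tag{21}$$

At fixed $\alpha$, the functions $U_K$ agree with $U$ for $y\le K$, and their first two derivatives are bounded uniformly in $K$. Dominated convergence in (4) and (6) shows that $\Gamma$ and $\dot\Gamma$ are jointly continuous in $(q,\theta,K)\in[0,1]\times\Theta\times[1,\infty]$. It also shows that the law of $Y$ is continuous in total variation. We can therefore choose $K=K(\alpha)\ge\alpha$ so large that (12) holds for $U_K$ as well.

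It remains to tune $\theta$. For a function $f$, let $\mathcal M(f)\in\mathbb R^{2R+1}$ have the components

$$f(q_0),\qquad f(q_j)-f(q_{j-1}),\qquad \int_{q_{j-1}}^{q_j}[f(q_j)-f(q)]\,dq\qquad(1\le j\le R).$$

Stationarity is the equation $\mathcal M(\alpha\Gamma)=\mathcal M(\Lambda)$. The map $\theta\mapsto\mathcal M(\Sigma_\theta)$ has components $b_0$, $b_j$ and $b_j(\tau_j-q_{j-1})$, so it is a homeomorphism onto an open set. It takes the value $\mathcal M(\Lambda)$ at the point $\theta^*$ given by

$$b_0^*=\Lambda(q_0),\qquad b_j^*=\int_{q_{j-1}}^{q_j}\frac{dq}{D^2},\qquad \tau_j^*=\frac1{b_j^*}\int_{q_{j-1}}^{q_j}\frac{q\,dq}{D^2}.\tag{22}$$

Let $G^*(q)=\int_{q_0}^q(\Lambda-\Sigma_{\theta^*})$. The points $\tau_j^*$ cut $[0,1)$ into intervals containing one atom each. At that atom $G^*=\dot G^*=0$, and throughout the interval $\ddot G^*=D^{-2}\ge1$. Thus $G^*\ge r^2/2$.

Choose $r_0>0$ with $r(\tau_j^*)>3r_0$ for all $j$. Let $\Theta$ be the preimage, under $\theta\mapsto\mathcal M(\Sigma_\theta)$, of the closed ball of radius $\eta$ about $\mathcal M(\Lambda)$. Take $\eta$ so small that on $\Theta$ we have $r(\tau_j)>2r_0$ and $\|\Sigma_\theta-\Sigma_{\theta^*}\|_1\le r_0^2/8$.

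The complement of $I$ has length at most $2R\delta$. On it $0\le\alpha\Gamma\le\alpha\Gamma(1)$, which is bounded by (12). Hence we can fix $s$ and $\delta<r_0$ so small that, for all large $\alpha$ and all $\theta\in\Theta$,

$$|\mathcal M(\alpha\Gamma)-\mathcal M(\Sigma_\theta)|\le\eta,\qquad \|\alpha\Gamma-\Sigma_\theta\|_1\le r_0^2/8,\qquad \alpha\dot\Gamma\le\tfrac12\ \text{ where }r\le r_0.\tag{23}$$

For later use we take $s$ transcendental.

By the first inequality, the continuous map

$$\mathcal M(\Sigma_\theta)\mapsto\mathcal M(\Lambda)+\mathcal M(\Sigma_\theta)-\mathcal M(\alpha\Gamma)$$

sends the ball into itself. Brouwer's theorem gives a fixed point, and there $\nu$ is exactly stationary.

Where $r\le r_0$ we then have $\ddot G\ge1/2$, so $G\ge r^2/4$. Elsewhere $G\ge G^*-r_0^2/4\ge r^2/4$. By (21) we may take $\epsilon\to0$ as $\alpha\to\infty$, while $\alpha\Gamma(1)$ stays bounded. All of (8) thus holds for large $\alpha$, which proves the first part of (I).

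For the converse, an atom at $1$ makes $\mathcal S$ infinite. Suppose there is an atom at $0$, of weight $m$, and move it to a small $t>0$. By (4) this lowers $\Psi$ by $\frac12mt\,u'(0,0)^2+o(t)$, where $u'(0,0)=\mathbb EU'(Y_1)>0$. It changes $\mathcal S$ by only $O(t^2)$, so the measure was not a minimizer. This completes the proof of (I).

The distribution of local stabilities connects the order parameter to the actual overlaps. We use it to prove (II), much as the energies of a generic spin glass are used to identify its overlap moments [10]. By density we may assume that $\nu$ has finite support in $(0,1)$, and we take the potential just constructed.

Let $f$ be smooth and bounded, with bounded derivatives. For the potential $U_K+tf$, the quantity $N^{-1}\mathbb E\ln Z$ is convex in $t$. By (3), its limit is at most $\mathcal P(\nu)$ evaluated for that potential, with equality at $t=0$. By (4) and (6), this upper bound has derivative $\alpha\,\mathbb Ef(Y_1)$ at $t=0$. A convex function touched from above by a differentiable one has the same derivative there, and derivatives of convex functions converge at such a point. Hence

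$$\lim_{N\to\infty}\mathbb E\langle f(\Delta^1)\rangle=\mathbb Ef(Y_1),\tag{24}$$

which is the relation $\rho(\Delta)=P(1,\Delta)$ of [2]. It holds equally with $M+1$ patterns, since one pattern changes $\ln Z$ by a bounded amount.

We expand both sides of (24) in $h$, with error constants that may depend on $f$ and $s$. Choose $K(\alpha)$ large enough, before tuning $\theta$, that two further properties hold. First, the cutoff changes the law of $Y$ by at most $1/\alpha$ in total variation. Second, $U_K=hw+\varphi_K+O(h^2)$ uniformly, where $\varphi_K(y)=\varphi(K\chi(y/K))$ lies between $0$ and $\varphi$. Note that $1/\alpha=O(h^2)$.

Let $y(\mathbf J)$ be the stability of an additional pattern. It is a centered Gaussian field with covariance $\mathbf J\cdot\mathbf J'/N$, independent of the $M$-pattern Gibbs measure. With $M+1$ patterns, the expectation on the left of (24) is

$$\mathbb E\,\frac{\langle f(y)e^{U_K(y)}\rangle}{\langle e^{U_K(y)}\rangle}.$$

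Deleting $\varphi_K$ from the exponent changes this tilted measure, in total variation, by at most its own average of $1-e^{-\varphi_K(y)}$. By (24) and (17), the expectation of that average has a limit at most $\mathbb P(\iota\ne0)+1/\alpha=O(h^2)$.

Put $C_f(q)=\mathbb Ef(g)w(g')$, where $g,g'$ are standard Gaussians with correlation $q$. Expanding $e^{hw}$ gives

$$\mathbb Ef(Y_1)=\mathbb Ef(g)+h\Big[C_f(1)-\int C_f\,d\zeta_N\Big]+O(h^2)+o_N(1),\tag{25}$$

where $o_N(1)\to0$ as $N\to\infty$ at fixed $\alpha$.

On the other side, let $u^w$ and $\mathbb P^w$ belong to the potential $hw$ alone, with the same $\nu$. The solution for (11) satisfies $u\ge u^w$, so (6) and (15) give $\mathbb P^w\ge\mathbb P_0$. Since $\mathbb P_0$ has mass $1-O(h^2)$, the laws $\mathbb P$ and $\mathbb P^w$ differ by $O(h^2)$ in total variation. From (4),

$$u^w(q,y)=h\,\mathbb Ew(y+\sqrt{1-q}\,g)+O(h^2).$$

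Inserting this into (6) reproduces (25), with $\nu$ in place of $\zeta_N$ and without the last term. Therefore

$$\limsup_{N\to\infty}\Big|\int C_f\,d(\zeta_N-\nu)\Big|=O(h).\tag{26}$$

Let $f$ approximate the $n$-th normalized Hermite polynomial in Gaussian $L^2$. Then $C_f(q)$ approximates $w_nq^n$ uniformly on $[-1,1]$, where $w_n=\mathbb Ew^{(n)}(g)/\sqrt{n!}$. With $\bar s=s/\sqrt{1+s^2}$, a Gaussian integration gives

$$\mathbb Ew^{(n)}(g)=(1+s^2)^{-1/2}\,\bar s^{\,n-1}\,\mathrm{He}_{n-1}(\bar s)\,e^{-\bar s^2/2},\qquad n\ge1.$$

This is nonzero, because $\bar s$ is transcendental and the Hermite polynomials $\mathrm{He}_k$ have integer coefficients. So (26) shows that every moment of $\zeta_N-\nu$ tends to zero when first $N\to\infty$ and then $\alpha\to\infty$. On $[-1,1]$ this implies convergence in $d_W$, and (II) follows.

The high temperature limit is far more rigid. For $\alpha\to\infty$ and $\beta\to0$ at fixed $\gamma$, the problem derived in [2] is to minimize

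$$\mathcal S(\nu)+\frac\gamma2\int_0^1x\dot W\,dq,\qquad W(q)=\mathbb E\,V(g)V(g').\tag{27}$$

The Hermite expansion of $V$ shows that $W$ has nonnegative Taylor coefficients, so (27) is the functional of a spherical mixed spin glass [11]. A minimizer satisfies $\gamma\dot W=\Lambda$ at every point of its support in $(0,1)$ [2,12]. As is well known, this makes the curved segments of $x$ analytic. We show that the restriction survives passage to limits.

Suppose that minimizers $\nu^{(n)}$, for any $\gamma_n$ and $W_n$, converge to a measure $\nu$ with support $[0,1]$. Then $\Lambda_n\to\Lambda$ locally uniformly on $[0,1)$, and every point of $(0,1)$ is a limit of support points of the $\nu^{(n)}$. Since the functions $\gamma_n\dot W_n$ are nondecreasing, they converge to $\Lambda$ on $(0,1)$. For complex $|z|<1$ we have $|\dot W_n(z)|\le\dot W_n(|z|)$, so by Montel's theorem $\Lambda$ is analytic on $(0,1)$. Then $D=\dot\Lambda^{-1/2}$ is analytic too, and $\nu$ has no atom in $(0,1)$.

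Measures with full support and an atom at $1/2$ are dense, and none of them lies in the closure of the minimizers. This proves (III). In particular, there are finite RSB schemes that no spherical mixture can even approximate, and that a neuron realizes exactly by (I).

In conclusion, the finite RSB schemes of a spherical neuron with an admissible error measure are exactly those whose overlaps lie in $(0,1)$. Its overlap distributions come arbitrarily close to every law on $[0,1]$, including laws with several continuous bands or with Cantor support. The hierarchy is not built into the inputs, which are isotropic and independent. It is encoded in a function of one variable, through the error assigned to rare patterns with stability of order $\sqrt{\ln\alpha}$. Our potentials depend on the load and have a large amplitude, and we have not estimated the smallest load that suffices. Whether a bounded load already gives a dense family, and which infinitely supported measures occur exactly at finite load, remain open.

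---

[1] E. Gardner, J. Phys. A **21**, 257 (1988); E. Gardner and B. Derrida, *ibid.* **21**, 271 (1988).

[2] G. Györgyi and P. Reimann, *Parisi phase in a neuron*, cond-mat/9708188. A detailed account is in cond-mat/0003360.

[3] OpenAI, *The free energy of the spherical random perceptron*, preprint (24 September 2026), github.com/openai/math.

[4] B. Derrida, J. Physique Lett. **46**, L401 (1985).

[5] M. Talagrand, Probab. Theory Relat. Fields **117**, 449 (2000).

[6] A. Auffinger and Q. Zeng, Commun. Math. Phys. **370**, 377 (2019).

[7] P. M. Aronow and P. Lopatto, *Replica symmetry breaking at arbitrary depth*, arXiv:2609.05317.

[8] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015); A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

[9] G. Reeves, J. Xu, and I. Zadik, arXiv:1912.13027. Staircase versions appear in C. Luneau, J. Barbier, and N. Macris, arXiv:2006.11313.

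[10] M. Talagrand, J. Funct. Anal. **231**, 269 (2006).

[11] Th. M. Nieuwenhuizen, Phys. Rev. Lett. **74**, 4289 (1995).

[12] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006).
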